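\documentclass[reqno,12pt]{amsart}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb R}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\cR}{\mathcal R}
\newcommand{\jy}{\langle y\rangle}
\newcommand{\bk}{\bar\kappa}
\newcommand{\bb}{\bar\beta}

\begin{document}

\title[Stencil-independent estimates]{Optimal stencil-independent
estimates of continuity of solutions to difference Bellman equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider degenerate parabolic Bellman equations in $\bR^d$ with
bounded Lipschitz data, built from any number of symmetric second-order
and upwind first-order differences. The square roots of the second-order
weights, the first-order weights, and the directions satisfy Lipschitz
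conditions of It\^o type. In continuous time the solutions have modulus
of continuity $Nr\exp(N\sqrt{\ln(1/r)})$, with $N$ independent of the
stencil, and their Lipschitz constant is at most $N\exp(N\sqrt J)$ if
the steps occupy $J$ dyadic scales. In the class of equations with
time-dependent coefficients both bounds are optimal up to the value
of $N$.
\end{abstract}

\maketitle

\section{Introduction}

This article determines how continuous the solution of a degenerate
difference Bellman equation has to be when nothing is known about the
stencil. Our equations are parabolic, are posed in the whole space, and
have bounded Lipschitz data. Their operators are sums of symmetric
second-order differences with weights $a_k=\sigma_k^2$ and of upwind
first-order differences. The number of differences and their steps
$h_k\le1$ are arbitrary, and both the weights and the directions may
depend on $x$. The main requirement is a bound for the sum of the
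squared Lipschitz constants of $\sigma_k$. Similar conditions are imposed
on the directions and the first-order weights.

For differential operators such conditions produce Lipschitz continuous
solutions. For difference operators the answer is different. In
continuous time the best modulus of continuity valid for all stencils is
\begin{equation}\label{1.1}
Nr\exp\big(N\sqrt{\ln(1/r)}\big).
\end{equation}
We prove this bound for Bellman equations in any dimension. We also show
that, up to the value of $N$, it is attained by linear equations on the
line with time-dependent coefficients. The loss is caused by the number
of scales among the $h_k$, and the number of vectors plays no role. With
$J$ dyadic scales the logarithm of the best Lipschitz bound is of order
$\sqrt J$. If $m_j$ bounds the $\ell_2$-norm of the Lipschitz constants
of those $\sigma_k$ whose steps are of order $2^{-j}$, then these bounds
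guarantee a uniform Lipschitz estimate if and only if
$\sum_jm_j<\infty$.

The interest in such estimates comes from Krylov's approach to error
bounds in \cite{Kr97} and \cite{Kr00}. To obtain two-sided bounds by
that approach one has to know how the solution of the difference
equation reacts to shaking its coefficients. This is called problem (P)
in \cite{Kr07}; see also \cite{BJ02}, and see \cite{BJ07} for a way
around it at the price of a lower rate. For constant directions and
variable weights Krylov solved the problem in \cite{Kr05} by proving a
Lipschitz estimate. In \cite{Kr07}, which is our starting point, he gave
a simpler and more general proof. Linear schemes are studied further in
\cite{GK}. The method of \cite{Kr07} is a discrete Bernstein argument
involving the differences along all vectors of the stencil, and its
constants depend on the number $d_1$ of these vectors. Therefore it does
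not give mesh-independent estimates for stencils that grow as the mesh is
refined. For example, the discretization of an integral operator with
mesh size $h$ involves about $h^{-d}$ vectors with lengths between $h$
and $1$.

The opposite case of constant weights and variable directions can be
handled by coupling or by doubling the variables. It includes
semi-Lagrangian schemes (see \cite{BJ02}, \cite{DJ}) and operators of
L\'evy--It\^o form (see \cite{JK}, \cite{BI}, and, for error bounds,
\cite{BJK}, \cite{BCJ}). Doubling was extended in \cite{GMS} to L\'evy
measures that are Lipschitz in a transport metric. In \cite{CLLT}
general measures are treated with the help of a superlinear coercive
Hamiltonian. We do not know of earlier work in which the modulus
\eqref{1.1} or the condition $\sum_jm_j<\infty$ appears.

Along with the modulus of continuity we obtain a solution of problem (P)
for our class of equations that is uniform in the stencil, and a bound
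for the distance between the solutions of any two consistent equations
of the class. This extends the rate $h^{1/2}$ of \cite{Kr05} to
approximations of integro-differential Bellman equations with symmetric
jumps whose intensities and directions both depend on $x$, provided that
$\sum_jm_j<\infty$. Without this condition the rate is \eqref{1.1} with
$r=h^{1/2}$. Several features of \cite{Kr07} are not treated here:
boundaries, normalized equations, first-order weights of both signs,
quasilinear operators, and estimates of second-order differences.

We keep one idea of \cite{Kr07}, namely that whatever is applied to a
Bellman equation should respect the maximum principle. We apply the
regularization $-\theta\ln(e^{-u/\theta}*\rho)$, which is the familiar
Cole--Hopf form of the inf-convolution. Its concavity produces a good
term, a relative entropy. A commutator estimate in the spirit of
\cite{DL} shows that this term takes care of all differences with steps
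below the width of $\rho$. Longer steps cannot be handled at one scale.
We therefore mix the regularizations at all larger scales with suitably
chosen small weights and let their entropies share the work.

\section{Setting and main results}\label{sec2}

Fix an integer $d\ge1$, numbers $T>0$, $K\ge1$, a countable set $A$, and
a finite measure space $(Z,\pi)$. For $h>0$ and $\ell\in\bR^d$ set
$$
\delta_{h,\ell}\phi(x)=\frac{\phi(x+h\ell)-\phi(x)}{h},\quad
\Delta_{h,\ell}\phi(x)=\frac{\phi(x+h\ell)-2\phi(x)+\phi(x-h\ell)}{h^2}.
$$
Let $h_k\in(0,1]$ be a measurable function of $k\in Z$ with
$\inf h_k>0$. Let
$$
\sigma^\alpha_k(t,x)\ge0,\quad b^\alpha_k(t,x)\ge0,\quad
\ell^\alpha_k(t,x)\in\bR^d,\quad c^\alpha(t,x)\ge0,\quad
f^\alpha(t,x),\quad g(x)
$$
be bounded measurable functions of $\alpha\in A$, $k\in Z$,
$t\in[0,T]$, $x\in\bR^d$, with $|\ell^\alpha_k|\le1$. Put
$a^\alpha_k=(\sigma^\alpha_k)^2$ and
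$$
L^\alpha\phi=\int_Z\big[a^\alpha_k\Delta_{h_k,\ell^\alpha_k}\phi
+b^\alpha_k\delta_{h_k,\ell^\alpha_k}\phi\big]\,\pi(dk),\quad
F[\phi]=\sup_{\alpha\in A}[L^\alpha\phi-c^\alpha\phi+f^\alpha],
$$
where all coefficients, including the directions, are evaluated at
$(t,x)$. Usual finite-difference operators correspond to the counting
measure on $Z=\{1,...,d_1\}$. We study the problem
\begin{equation}\label{2.1}
\delta_\tau u+F[u]=0\quad\text{for}\quad t<T,\qquad u(T,\cdot)=g.
\end{equation}
If $\tau>0$, then $\delta_\tau u(t)=(u(t+\tau)-u(t))/\tau$, and $t$ and
$T$ are multiples of $\tau$. If $\tau=0$, then $\delta_\tau=\partial_t$
and the equation is understood in the integral form.

\begin{assumption}\label{as}
(i) The functions $\sigma^\alpha_k$, $b^\alpha_k$, $\ell^\alpha_k$ are
Lipschitz continuous in $x$ with constants $\kappa^\alpha_k(t)$,
$\beta^\alpha_k(t)$, $\lambda^\alpha_k(t)$, respectively. These are
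bounded measurable functions of $(\alpha,k,t)$, and
$h_k\lambda^\alpha_k\le1/2$.

(ii) For all $\alpha$ and $t$
$$
\int_Z\big[(\kappa^\alpha_k)^2+\beta^\alpha_k
+(\lambda^\alpha_k)^2\sup_xa^\alpha_k
+\lambda^\alpha_k\sup_xb^\alpha_k\big]\,\pi(dk)\le K.
$$

(iii) The functions $c^\alpha$, $f^\alpha$, $g$ are bounded by $K$ in
absolute value and are Lipschitz continuous in $x$ with constant $K$.
\end{assumption}

This assumption is in force throughout. If the directions do not depend
on $x$, it puts no restriction on the size of $a_k^\alpha$ and
$b_k^\alpha$. Problem \eqref{2.1} has a unique bounded continuous
solution $u$ (see Section \ref{sec4}).

For $h\in(0,1]$ let $j(h)\ge1$ be the integer $j$ such that
$2^{-j}<h\le2^{1-j}$. We call it the scale of $h$.

\begin{theorem}\label{thm1}
Let $\tau=0$. There is a constant $N=N(d,K,T)$ such that the following
holds for all $t,x,y$, with $r=|x-y|$.

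(i) If $0<r\le1/2$, then
$$
|u(t,x)-u(t,y)|\le Nr\exp\big(N\sqrt{\ln(1/r)}\big).
$$

(ii) If $j(h_k)$ takes at most $J$ values, then
$|u(t,x)-u(t,y)|\le Ne^{N\sqrt J}r$.

(iii) If numbers $m_j\ge0$ are such that
\begin{equation}\label{2.2}
\int_{\{k:\,j(h_k)=j\}}(\kappa^\alpha_k(t))^2\,\pi(dk)\le m_j^2
\quad\text{for all}\quad\alpha,t,j,
\end{equation}
and $S:=\sum_jm_j<\infty$, then $|u(t,x)-u(t,y)|\le Ne^{NS}r$.
\end{theorem}

In \cite{Kr05} and \cite{Kr07} the directions are constant and all steps
are equal, so that $J=1$. Thus in that case the stencil affects the
estimate only through the sum in Assumption \ref{as}~(ii).

Our second result shows that (i) and (ii) are optimal and that the
condition $S<\infty$ in (iii) cannot be relaxed. It concerns linear
equations on the line:
\begin{equation}\label{2.3}
\partial_tu+\sum_{k=1}^{d_1}\sigma_k^2(t,x)\Delta_{h_k,1}u=0,
\qquad u(1,\cdot)=g.
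\end{equation}

\begin{theorem}\label{thm2}
There is an absolute constant $c_0>0$ with the following properties.

(i) For every sufficiently small $r>0$ there is a problem \eqref{2.3}
satisfying Assumption \ref{as} with $K=1$, such that
$\sum_k\sigma_k^2\le1$, $d_1\le\ln(1/r)$, and
$$
u(0,r)-u(0,0)\ge r\exp\big(c_0\sqrt{\ln(1/r)}\big).
$$
In particular, for every large $J$, the Lipschitz constant of
$u(0,\cdot)$ can be at least $\exp(c_0\sqrt J)$ with $d_1\le J$.

(ii) Let $m_j\ge0$, $\sum_jm_j^2\le1$, and $n\ge1$. There is a problem
\eqref{2.3} with coefficients independent of $t$, satisfying \eqref{2.2}
and Assumption \ref{as} with $K=1$, such that the Lipschitz constant of
$u(0,\cdot)$ is at least $c_0(m_1+...+m_n)$.
\end{theorem}

The proof is in Section \ref{sec5}.

The three parts of Theorem \ref{thm1} come from one estimate, which also
covers implicit schemes. Take numbers $\gamma_j\in[0,1/4]$, $j\ge1$, and
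$\Lambda<\infty$ such that for all $\alpha,t$ (with $0/0:=0$)
\begin{equation}\label{2.4}
K+\int_Z\frac{(\kappa^\alpha_k(t))^2}{\gamma_{j(h_k)}}\,\pi(dk)
\le\Lambda.
\end{equation}
Set $\omega(0)=0$, $\omega(r)=r$ for $r\ge1$, and
$$
\omega(r)=r\exp\int_0^{\log_2(1/r)}\gamma_{\lceil s\rceil}\,ds,
\quad0<r<1.
$$
Then $\omega(r)\ge r$, the function $\omega(r)/r$ is nonincreasing, and
$\omega(r)/\sqrt r$ is nondecreasing.

Consider a second problem \eqref{2.1}, whose data and solution are marked
by a tilde. We call it {\em $r$-close\/} to the first one if it has the
same $A,Z,\pi,h_k,\tau$, satisfies Assumption \ref{as} with the same
$\kappa,\beta,\lambda,K$, and
$$
|\tilde\sigma^\alpha_k-\sigma^\alpha_k|\le r\kappa^\alpha_k,\quad
|\tilde b^\alpha_k-b^\alpha_k|\le r\beta^\alpha_k,\quad
|\tilde\ell^\alpha_k-\ell^\alpha_k|\le r\lambda^\alpha_k,
$$
$$
|\tilde c^\alpha-c^\alpha|,\ |\tilde f^\alpha-f^\alpha|,\ |\tilde g-g|
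\le rK.
$$

\begin{theorem}\label{thm3}
There is a constant $N=N(d)$ such that, if \eqref{2.4} holds and
$N\Lambda\tau\le1$, then the following is true with
$N^*=NKe^{N\Lambda T}$ and any $r\in(0,1]$.

(i) We have $|u(t,x)-u(t,y)|\le N^*\omega(|x-y|)$ for all $t,x,y$.

(ii) If a second problem is $r$-close to \eqref{2.1}, then
$|\tilde u-u|\le N^*\omega(r)$.

(iii) Let a second problem have the same $A,\tau,c,f,g$ but its own
$Z,\pi$, steps, weights, and directions. Let it satisfy Assumption
\ref{as} and \eqref{2.4} with the same $K,\gamma_j,\Lambda$. If
\begin{equation}\label{2.5}
|\tilde L^\alpha\phi-L^\alpha\phi|\le K\sum_{m=1}^4r^m\sup|D^m\phi|
\quad\text{for all}\quad\alpha\in A,\ \phi\in C^4_b(\bR^d),
\end{equation}
then $|\tilde u-u|\le N^*\omega(r)$.
\end{theorem}

Section \ref{sec4} contains the proof. Theorem \ref{thm1} is a
consequence of assertion (i). For its first part take
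$\gamma_j\equiv\gamma=(1/4)(\log_2(1/r))^{-1/2}$ and
$\Lambda=K+K/\gamma$. For the second take $\gamma_j=1/(4\sqrt J)$ on the
occupied scales, $\gamma_j=0$ on the others, and $\Lambda=K+4K\sqrt J$.
In the third we may assume that $m_j\le\sqrt K$, and then we take
$\gamma_j=m_j/(4\sqrt K)$ and $\Lambda=K+4\sqrt KS$.

\begin{remark}
Assertion (ii) solves problem (P) for \eqref{2.1}. Indeed, replace $A$
by the set of pairs $(\alpha,e)$, where $e$ is a rational vector with
$|e|\le r$. The shaken equation, in which the coefficients are evaluated
at $x+e$, is then $r$-close to the original one.
\end{remark}

In our last result the steps may accumulate at zero or vanish. By
$\delta_{0,\ell}$ and $\Delta_{0,\ell}$ we mean the first and second
derivatives along $\ell$. Then $L^\alpha$ is an integro-differential
operator, which may contain any degenerate diffusion with bounded
Lipschitz diffusion coefficient and drift. Condition \eqref{2.2} refers
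only to those $k$ for which $h_k>0$.

\begin{theorem}\label{thm4}
Let $\tau=0$, allow any measurable $h_k\in[0,1]$, and assume also that
$\int_Z(a^\alpha_k+b^\alpha_k)\,\pi(dk)\le K$. For $h\in(0,1/4]$ such
that $h\sup\lambda^\alpha_k\le1/2$ let $u_h$ solve \eqref{2.1} with
$h_k\vee h$ in place of $h_k$. Then, as $h\downarrow0$, the functions
$u_h$ converge to a function $u$ that satisfies the estimate in Theorem
\ref{thm1}~(i), and
$$
|u_h-u|\le Nh^{1/2}\exp\big(N\sqrt{\ln(1/h)}\big),\qquad N=N(d,K,T).
$$
If \eqref{2.2} holds with $S<\infty$, then $u$ is Lipschitz continuous in
$x$ with constant $Ne^{NS}$ and $|u_h-u|\le Ne^{NS}h^{1/2}$. Whether or
not $S<\infty$, if $\sigma,b,\ell,c,f$ are continuous in $t$ uniformly
with respect to all variables, then $u$ is a viscosity solution of
\eqref{2.1} and is its largest bounded viscosity subsolution.
\end{theorem}

This is proved in Section \ref{sec6}. A scheme on a uniform grid is
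discussed in Section \ref{sec7}.

\section{Some estimates at one scale}\label{sec3}

Fix $Q\ge1$. In this section $N$ denotes constants depending only on $d$
and $Q$, and $O(a)$ denotes a quantity bounded in absolute value by $Na$.
Set $\jy=(1+|y|^2)^{1/2}$ and let $\rho$ be the probability density
proportional to $e^{-\jy}$. The gradient and the Hessian of $\jy$ have
norms at most one, and $|D^m\rho|\le N(d)\rho$ for $m\le4$.

Let $v$ be a continuous function on $\bR^d$ such that
\begin{equation}\label{3.1}
|v(x)-v(y)|\le(1+|x-y|)/2.
\end{equation}
Introduce
$$
w(x)=-\ln\int e^{-v(y)}\rho(y-x)\,dy,\qquad
E\Phi=\int\Phi(y)e^{w(0)-v(y)}\rho(y)\,dy.
$$
The properties of $\rho$ and \eqref{3.1} imply that
\begin{equation}\label{3.2}
|w-v|\le N(d),\quad|Dw|\le1,\quad|D^mw|\le N(d),\quad1\le m\le4.
\end{equation}
Thus $E$ is the expectation with respect to a probability density that
is at most $N(d)e^{-|y|/2}$ everywhere and at least $1/N(d)$ on the unit
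ball. We use the resulting bounds for the moments of $\jy$ without
mention.

Take $\zeta>0$, $\mu\in[0,1/2]$, a vector $z_0$, and a vector field
$z(y)$ such that
\begin{equation}\label{3.3}
|z_0|,|z(y)|\le\zeta,\quad|z(y)-z(y')|\le\mu|y-y'|,\quad
|z(0)-z_0|\le Q\mu.
\end{equation}
The mappings $y\to y^\pm:=y\pm z(y)$ are bi-Lipschitz bijections of
$\bR^d$. We write $\hat\Phi(y)=\Phi(y^+)$ and set
$$
I_\pm=w(\pm z_0)-w(0),\quad I=I_++I_-,\quad
V(y)=v(y^+)-2v(y)+v(y^-),
$$
$$
R_\pm=\langle y\pm(z(y)-z_0)\rangle-\jy-\ln\det({\rm Id}\pm Dz(y)),
$$
$$
U_\pm=v(y^\pm)-v(y)-I_\pm+R_\pm,\quad X_\pm=e^{-U_\pm},\quad
Y_\pm=e^{I_\pm}\rho(y\mp z_0)/\rho(y).
$$
The change of variables $y\to y^\pm$ and the definition of $w(\pm z_0)$
give
\begin{equation}\label{3.4}
E[X_\pm\Phi(y^\pm)]=E[Y_\pm\Phi],\qquad EX_\pm=EY_\pm=1.
\end{equation}
By Taylor's formula $|R_\pm|\le N\mu\jy$ and
$|R_++R_-|\le N\mu^2\jy^2$ (a.e.). In particular,
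\begin{equation}\label{3.5}
V=U_++U_-+I+O(\mu^2\jy^2).
\end{equation}

Let $\psi(U)=e^{-U}-1+U$, and note that $\psi(U)\ge U^2/(2+|U|)$. The
entropy mentioned in the Introduction is
$$
G:=E[\psi(U_+)+\psi(U_-)]=E[U_++U_-].
$$
Since $|y^\pm\mp z_0|\le N\jy$, it follows from \eqref{3.1} and
\eqref{3.2} that $v(y^\pm)-w(\pm z_0)$ and $v(y)-w(0)$ are $O(\jy)$.
Hence $|U_\pm|\le N\jy$, however large $\zeta$ is. Therefore
$U_\pm^2\le N\jy\psi(U_\pm)$ and
\begin{equation}\label{3.6}
E[\jy|U_\pm|]\le NG^{1/2}.
\end{equation}

\begin{lemma}\label{lem1}
(i) The mean values of $V$ over the balls $|y|\le1$ and $|y|\le1/2$
differ from $I$ by at most $N(G^{1/2}+\mu)$.

(ii) Let $\zeta\le2$, $X=X_+$, and $\nu=1/\hat Y_+$. Then
\begin{gather}
|I|\le N\zeta^2,\quad X\le N,\quad(X-1)^2\le N\psi(U_+),\label{3.7}\\
|Y_+-1|+|Y_+^{-1}-1|+|DY_+^{-1}|\le N\zeta,\quad
Y_-=e^I\nu+O(\zeta\mu\jy),\label{3.8}\\
1-e^{-I}=E[(X-1)(\nu-1)]+O(\zeta\mu).\label{3.9}
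\end{gather}
In particular, $|I|\le N(G^{1/2}+\mu)$.
\end{lemma}

Proof. Assertion (i) follows from \eqref{3.5}, \eqref{3.6}, and the lower
bound for the density.

For $\zeta\le2$ we have $|R_\pm|\le2\zeta+N$ and $|I_\pm|\le\zeta$, so
that $|U_\pm|\le N$. Together with \eqref{3.2} this gives \eqref{3.7}.
Next, $|\ln Y_+|\le2\zeta$ and $|D\ln Y_+|\le\zeta$, which proves the
first part of \eqref{3.8}. The second part follows, because
$Y_-(y)=e^I/Y_+(y+z_0)$ and $|y^+-y-z_0|\le N\mu\jy$. By \eqref{3.4} we
have $E[X\nu]=EX=1$, whence $E[(X-1)(\nu-1)]=1-E\nu$. Since $EY_-=1$, we
get \eqref{3.9} from \eqref{3.8}. Finally, $|I|\le N|1-e^{-I}|$. The
lemma is proved.

The next lemma is the basic commutator estimate.

\begin{lemma}\label{lem2}
Let numbers $s_0,\eta,\bk\ge0$ and a function $s(y)\ge0$ satisfy
$$
|s(y)-s(y')|\le\eta|y-y'|,\quad|s(0)-s_0|\le Q\eta,\quad
\eta\zeta,\ \mu s_0,\ \mu s(y)\le\bk.
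$$
Set $C=s_0^2I-E[s^2V]$.

(i) If $\zeta\le1$, then $C\le N\bk^2$.

(ii) If $\zeta>1$, then $C\le-s_0^2G+Ns_0\eta(G^{1/2}+|I|)+N\bk^2$.
\end{lemma}

Proof. Put $\chi=s_0-s$, so that $|\chi|\le N\eta\jy$.

(ii) Write
$$
C=s_0^2(I-EV)+2s_0E[\chi V]-E[\chi^2V].
$$
By \eqref{3.5} the first term is $-s_0^2G+O(\bk^2)$. By \eqref{3.5} and
\eqref{3.6} the second is at most $Ns_0\eta(G^{1/2}+|I|+\mu^2)$, and
$s_0\eta\mu^2\le\bk\eta\le\bk^2$. Since $|V|\le2\zeta$, the third term is
at most $N\eta^2\zeta\le N\bk^2$.

(i) Here the good term is $H:=E[s^2(\psi(U_+)+\psi(U_-))]$. Set
$\Phi=s^2-s_0^2$. From \eqref{3.5}, the identity
$-U_\pm=X_\pm-1-\psi(U_\pm)$, and $EX_\pm=1$ we get
\begin{equation}\label{3.10}
C=-H-IE\Phi+E[(X-1)\Phi]+E[X_-\Phi]-E\Phi+O(\bk^2).
\end{equation}

We first eliminate $X_-$. Given $y$, let $y'$ solve $y'-z(y')=y$. Then
$|y'-y^+|=|z(y')-z(y)|\le\mu\zeta$, and therefore
$$
|\Phi(y')-\hat\Phi(y)|\le\eta\mu\zeta(s(y')+s(y^+))\le2\bk^2.
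$$
Also $\zeta\mu|\hat\Phi|\le\zeta\mu(\hat s+s_0)|\hat\chi|\le N\bk^2\jy$.
Hence, by \eqref{3.4} and \eqref{3.8},
$$
E[X_-\Phi]=E[Y_-\Phi(y')]=e^IE[\nu\hat\Phi]+O(\bk^2),\qquad
E\Phi=E[X\nu\hat\Phi].
$$
We substitute these expressions for $E[X_-\Phi]-E\Phi$ in \eqref{3.10}
and find that
$$
C=-H-C_1-C_2+C_3+O(\bk^2),
$$
where
$$
C_1=E[(X-1)(\hat\Phi-\Phi)],\quad C_2=E[(X-1)(\nu-1)\hat\Phi],
$$
$$
C_3=(e^I-1)E[\nu\hat\Phi]-IE\Phi.
$$

Two estimates are needed. Since $|\hat s-s|\le\bk$, \eqref{3.7} yields
\begin{equation}\label{3.11}
E[\jy(s+\hat s)|X-1|]\le N(H^{1/2}+\bk).
\end{equation}
Next, for $p=1,2$ let $\Psi=(Y_+^{-1}-1)\chi^p$. By \eqref{3.8} we have
$|\Psi|+|D\Psi|\le N\zeta\eta^p\jy^p$, and by \eqref{3.4}
\begin{equation}\label{3.12}
E[(X-1)\hat\Psi]=E[(Y_+-1)\Psi]-E[\hat\Psi-\Psi].
\end{equation}
Consequently,
\begin{equation}\label{3.13}
|E[(X-1)(\nu-1)\hat\chi^p]|\le N\zeta^2\eta^p,\quad p=1,2.
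\end{equation}

Now $|\hat\Phi-\Phi|\le\bk(s+\hat s)$ and
$\hat\Phi=-2\hat s\hat\chi-\hat\chi^2$, while
$|(\nu-1)\hat\chi|\le N\bk\jy$. Thus \eqref{3.11} and \eqref{3.13} with
$p=2$ show that
$$
|C_1|+|C_2|\le N\bk(H^{1/2}+\bk).
$$
Multiply \eqref{3.9} by $s_0=\hat s+\hat\chi$ and use \eqref{3.11},
\eqref{3.13} with $p=1$, and $\mu s_0\le\bk$. This gives
$s_0|I|\le N\zeta(H^{1/2}+\bk)$. Since
$|\Phi|+|\hat\Phi|\le N(s_0\eta+\eta^2)\jy^2$ and $|I|\le N\zeta^2$, we
obtain
$$
|C_3|\le N|I|(s_0\eta+\eta^2)\le N\bk(H^{1/2}+\bk).
$$
Therefore $C\le-H+N\bk H^{1/2}+N\bk^2\le N\bk^2$. The lemma is proved.

\begin{lemma}\label{lem3}
Let numbers $b_0,\bb\ge0$ and a function $b(y)\ge0$ satisfy
$$
\zeta|b(y)-b(y')|\le\bb|y-y'|,\quad\zeta|b(0)-b_0|\le Q\bb,\quad
\mu b_0,\ \mu b(y)\le\bb.
$$
Then $b_0I_+-E[b(\hat v-v)]\le N\bb$.
\end{lemma}

Proof. Let $\Psi=b-b_0$. We have
$\hat v-v=U_++I_+-R_+\ge1-X_++I_+-R_+$. In particular,
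$I_+\le E[\hat v-v]+N\mu$. If $\zeta>1$, the quantity in question is
therefore at most $E|\Psi(\hat v-v)|+N\bb$, and it remains to note that
$|\hat v-v|\le\zeta$.

If $\zeta\le1$, it is at most $-I_+E\Psi+E[(X-1)\Psi]+N\bb$. The first
term is $O(\bb)$ since $|I_+|\le\zeta$. So is the second, by the
identity \eqref{3.12} and the inequality $|\hat\Psi-\Psi|\le\bb$. The
lemma is proved.

\section{Proof of Theorem \protect\ref{thm3}}\label{sec4}

Introduce
$$
[\phi]_\omega=\sup_{x\ne y}\frac{|\phi(x)-\phi(y)|}{\omega(|x-y|)},
\qquad\|\phi\|_\omega=\sup|\phi|+[\phi]_\omega.
$$
We begin with standard facts. Since $\inf h_k>0$, there is a constant
$C_0$, depending on the stencil, such that $\phi\to C_0\phi+F[\phi]$ is
monotone, $F$ is Lipschitz with constant $C_0$ in the sup norm, and
\begin{equation}\label{4.1}
\|F[\phi]\|_\omega\le C_0(1+\|\phi\|_\omega).
\end{equation}
As $c^\alpha\ge0$, monotonicity implies that
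$F[\phi]-F[\phi']\le C_0(\sup(\phi-\phi')^+-(\phi-\phi'))$. Hence
\eqref{2.1} is solvable by successive approximations. For $\tau>0$ one
iterates $\phi\to(u(t+\tau)+\tau(C_0\phi+F[\phi]))/(1+\tau C_0)$. The
same inequality, combined with Gronwall's lemma if $\tau=0$, gives the
comparison principle: if $\phi,\phi'$ are bounded, $\varrho\ge0$, and
$\delta_\tau\phi'+F[\phi']\le\delta_\tau\phi+F[\phi]+\varrho$ on
$[t,t_1)$, then
\begin{equation}\label{4.2}
\sup_x(\phi-\phi')^+(t,x)\le\sup_x(\phi-\phi')^+(t_1,x)+\varrho(t_1-t).
\end{equation}

Now we choose the weights of the scales. Fix an integer $n\ge1$ and set
$r_j=2^{-j}$, $\varepsilon=r_n$, $\Gamma_j=\gamma_1+...+\gamma_j$,
$\Gamma_0=0$, so that $\omega(r_j)=r_je^{\Gamma_j}$. Define
$$
q_j=\sum_{i=1}^j\gamma_i2^{i-j},\quad p_j=q_j2^{j-n}\quad(1\le j<n),
\qquad p_n=q_n=1-\sum_{j<n}p_j.
$$
We have $q_j\le1/2$ for $j<n$, and hence $1/2\le q_n\le1$. Also
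$p_jr_j=q_j\varepsilon$.

\begin{lemma}\label{lem4}
With an absolute constant $N$ we have
\begin{equation}\label{4.3}
\sum_{j=1}^np_j\omega(r_j)\le N\omega(\varepsilon),
\end{equation}
and, if $i\le n$ and $\gamma_i>0$,
\begin{equation}\label{4.4}
\Big(\sum_{j=i}^np_jr_j\Big)^2\sum_{j=i}^n\frac{\omega(r_j)}{p_j}
\le\frac{Nr_i^2}{\gamma_i}\,\omega(\varepsilon).
\end{equation}
\end{lemma}

Proof. For $j\ge i$ we have $e^{\Gamma_j}\le2^{(j-i)/2}e^{\Gamma_i}$.
Also $\gamma_ie^{\Gamma_i}\le2(e^{\Gamma_i}-e^{\Gamma_{i-1}})$. Thus
$$
\sum_{j\le n}q_je^{\Gamma_j}\le e^{\Gamma_n}
+N\sum_{i\le n}\gamma_ie^{\Gamma_i}\le Ne^{\Gamma_n},
$$
which is \eqref{4.3}. Next, $q_j\ge\gamma_i2^{i-j}$ for $i\le j\le n$.
Therefore
$$
\sum_{j=i}^n\frac{\omega(r_j)}{p_j}
=\sum_{j=i}^n\frac{r_j^2e^{\Gamma_j}}{q_j\varepsilon}
\le\frac{Nr_i^2e^{\Gamma_i}}{\gamma_i\varepsilon}.
$$
Finally, $\sum_{j=i}^nq_j\le2+2(\Gamma_n-\Gamma_i)
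\le Ne^{(\Gamma_n-\Gamma_i)/2}$. This gives \eqref{4.4}, and the lemma is
proved.

Fix $M\in(0,\infty)$ and put $\theta_j=2M\omega(r_j)$. For a bounded
continuous function $\phi$ set
$$
w_j(x)=-\theta_j\ln\int e^{-\phi(x+r_jy)/\theta_j}\rho(y)\,dy,\qquad
\cR\phi=\sum_{j=1}^np_jw_j,
$$
$$
E_x\Phi=\sum_{j=1}^np_j\int\Phi(x+r_jy)
e^{(w_j(x)-\phi(x+r_jy))/\theta_j}\rho(y)\,dy.
$$
The expectation $E_x$ depends on $\phi$ and is the derivative of
$\cR\phi(x)$ with respect to $\phi$. By Jensen's inequality, for any
other bounded continuous $\phi'$,
\begin{equation}\label{4.5}
\cR\phi'(x)-\cR\phi(x)\le E_x(\phi'-\phi).
\end{equation}

\begin{lemma}\label{lem5}
Let $\|\phi\|_\omega\le M$. Then, with $N_0=N_0(d)$ and $1\le m\le4$,
\begin{equation}\label{4.6}
|\cR\phi-\phi|+\varepsilon^m|D^m\cR\phi|\le N_0M\omega(\varepsilon),
\qquad E_x\omega(|\cdot-x|)\le N_0\omega(\varepsilon).
\end{equation}
If $Q\ge1$ and a second problem is $Q\varepsilon$-close to \eqref{2.1},
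then for all $\alpha,t,x$
\begin{equation}\label{4.7}
\tilde L^\alpha\cR\phi(x)\le E_xL^\alpha\phi
+N(d,Q)\Lambda M\omega(\varepsilon).
\end{equation}
\end{lemma}

Proof. Fix $x$. Since $\omega(r_j|y|)\le\omega(r_j)(1+|y|)$, each
function $v(y)=\phi(x+r_jy)/\theta_j$ satisfies \eqref{3.1}. The
corresponding function $w(y)$ is $w_j(x+r_jy)/\theta_j$. Hence
\eqref{4.6} follows from \eqref{3.2} and \eqref{4.3}.

To prove \eqref{4.7} fix also $\alpha,t,k$ and drop them from the
notation. At level $j$ we apply Section \ref{sec3} with
$$
\zeta=h/r_j,\quad\mu=h\lambda,\quad z(y)=\zeta\ell(x+r_jy),\quad
z_0=\zeta\tilde\ell(x),
$$
$$
s(y)=\sigma(x+r_jy)/h,\quad s_0=\tilde\sigma(x)/h,\quad
\eta=\kappa r_j/h,\quad\bk=\kappa+\lambda\sup(\sigma\vee\tilde\sigma).
$$
Condition \eqref{3.3} and the conditions of Lemma \ref{lem2} hold because
$\varepsilon\le r_j$. Note that $\mu,s_0,\bk$ do not depend on $j$.
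Denote by $I_j,G_j,C_j$ the quantities $I,G,C$ at level $j$. The
contribution of the $k$th second-order difference to
$\tilde L\cR\phi(x)-E_xL\phi$ is $\sum_jp_j\theta_jC_j$. We claim that,
with $i=j(h)$,
\begin{equation}\label{4.8}
\sum_{j=1}^np_j\theta_jC_j
\le N(\bk^2+\kappa^2/\gamma_i)M\omega(\varepsilon).
\end{equation}

For $j<i$ we have $\zeta\le1$, and $C_j\le N\bk^2$ by Lemma
\ref{lem2}~(i). By \eqref{4.3} these terms obey \eqref{4.8}. Thus we may
assume that $i\le n$ and concentrate on $i\le j\le n$, where $\zeta>1$.

At level $j$ the function $\theta_jV(y)$ is the value at $x+r_jy$ of the
function $h^2\Delta_{h,\ell}\phi$, which is the same for all levels. We
average it over the ball of radius $r_{j+1}$ centered at $x$ and use
Lemma \ref{lem1}~(i) at levels $j$ and $j+1$. Then
$$
|\theta_{j+1}I_{j+1}-\theta_jI_j|\le N\theta_j(G_j^{1/2}+\mu)
+N\theta_{j+1}(G_{j+1}^{1/2}+\mu).
$$
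At level $i$ we have $\zeta\le2$, so that $|I_i|\le N(G_i^{1/2}+\mu)$ by
Lemma \ref{lem1}~(ii). Since $\theta_{j+1}\le\theta_j/\sqrt2$, summation
yields
$$
\theta_j(G_j^{1/2}+|I_j|)\le N(W+\mu\theta_i),\quad i\le j\le n,
\qquad W:=\sum_{l=i}^n\theta_lG_l^{1/2}.
$$
We insert this in Lemma \ref{lem2}~(ii). The term containing $\mu$ is
harmless: $\theta_i/h\le\theta_i/r_i\le\theta_j/r_j$, and so
$s_0\eta\mu\theta_i\le\bk^2\theta_j$. It follows that
$$
\sum_{j=i}^np_j\theta_jC_j\le-s_0^2\sum_{j=i}^np_j\theta_jG_j
+Ns_0W\frac{\kappa}{r_i}\sum_{j=i}^np_jr_j
+N\bk^2\sum_{j=i}^np_j\theta_j.
$$
If $\kappa=0$, this proves \eqref{4.8}, and if $\kappa>0=\gamma_i$, there
is nothing to prove. Otherwise we use the inequality
$$
W^2\le\sum_{j=i}^np_j\theta_jG_j\ \sum_{j=i}^n\theta_j/p_j.
$$
By Young's inequality and \eqref{4.4}, the first two terms on the right
in the preceding estimate have sum at most
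$$
N\frac{\kappa^2}{r_i^2}\Big(\sum_{j=i}^np_jr_j\Big)^2
\sum_{j=i}^n\frac{\theta_j}{p_j}
\le N\frac{\kappa^2}{\gamma_i}M\omega(\varepsilon).
$$
This proves \eqref{4.8}.

For the first-order difference we apply Lemma \ref{lem3} with
$b(x+r_jy)/h$ and $\tilde b(x)/h$ in place of $b(y)$ and $b_0$, and with
$\bb=\beta+\lambda\sup(b\vee\tilde b)$. Its contribution is at most
$N\bb\sum_jp_j\theta_j\le N\bb M\omega(\varepsilon)$. We integrate with
respect to $k$, use Assumption \ref{as}~(ii) and \eqref{2.4}, and arrive
at \eqref{4.7}. The lemma is proved.

{\bf Proof of Theorem \ref{thm3}}. Take times $t_0<t_1$ and suppose that
$\|u(t)\|_\omega\le M$ for $t\in[t_0,t_1]$. Let $w(t)=\cR u(t)$, and let
a second problem be $Q\varepsilon$-close to \eqref{2.1}. With $E_x$
corresponding to $\phi=u(t)$ we have
$\delta_\tau w(t,x)\le E_x\delta_\tau u(t)$. For $\tau>0$ this is
\eqref{4.5}, and for $\tau=0$ equality holds for almost all $t$. By
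\eqref{4.6}
$$
|\tilde c^\alpha w(x)-E_x(c^\alpha u)|+|\tilde f^\alpha(x)-E_xf^\alpha|
\le N(d,Q)K(M+1)\omega(\varepsilon).
$$
Apply $E_x$ to the inequality
$\delta_\tau u+L^\alpha u-c^\alpha u+f^\alpha\le0$, which holds for every
$\alpha$. Then \eqref{4.7} gives
\begin{equation}\label{4.9}
\delta_\tau w+\tilde F[w]\le N(d,Q)(\Lambda M+K)\omega(\varepsilon).
\end{equation}
By \eqref{4.2} and \eqref{4.6}, for $t\in[t_0,t_1]$,
\begin{equation}\label{4.10}
\begin{split}
\sup_x(\tilde u-u)^+(t,x)\le{}&\sup_x(\tilde u-u)^+(t_1,x)
+2N_0M\omega(\varepsilon)\\
&+N(d,Q)(\Lambda M+K)(t_1-t_0)\omega(\varepsilon).
\end{split}
\end{equation}

(i) First assume that $M:=\sup_{[t_0,t_1]}\|u(t)\|_\omega$ is finite and
nonzero. Fix $Q=Q(d)\ge4$ such that $2N_0\sqrt{2/Q}\le1/4$. For
$e\in\bR^d$ with $0<|e|\le1$ choose $n$ so that
$|e|\le Q\varepsilon<2|e|$. Then
$\omega(\varepsilon)\le\sqrt{2/Q}\,\omega(|e|)$. The function
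$\tilde u(t,x)=u(t,x+e)$ solves a problem that is $Q\varepsilon$-close to
\eqref{2.1}. Hence \eqref{4.10} yields
$$
\frac{u(t,x+e)-u(t,x)}{\omega(|e|)}\le[u(t_1)]_\omega+M/4
+N(d)(\Lambda M+K)(t_1-t_0).
$$
For $|e|>1$ the left-hand side is at most $2\sup|u(t)|$, and
$\sup|u(t)|\le\sup|u(t_1)|+K(t_1-t_0)$ by \eqref{4.2}. Thus, with
$N_1=N_1(d)$,
$$
M\le3\|u(t_1)\|_\omega+M/4+N_1(\Lambda M+K)(t_1-t_0).
$$
Since $K\le\Lambda$, we conclude that
\begin{equation}\label{4.11}
\sup_{[t_0,t_1]}\|u(t)\|_\omega\le6\|u(t_1)\|_\omega+1\quad\text{if}\quad
4N_1\Lambda(t_1-t_0)\le1.
\end{equation}
Nothing about $u(t_1)$ was used here except the finiteness of its norm.

Let $4N_1\Lambda\tau\le1$. We check that the norms are indeed finite. For
$\tau=0$ this follows from \eqref{4.1} and Picard's iteration. For
$\tau>0$ fix $t$ and, for $s\in[0,\tau]$, let $S_s\phi$ be the solution
$v$ of $v=\phi+sF[v]$. By \eqref{4.2} the operator $S_s$ does not
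increase distances in the sup norm. Suppose that $S_s$ preserves the
finiteness of $\|\cdot\|_\omega$, as it does for $s=0$. Then
$\|S_s\phi\|_\omega\le6\|\phi\|_\omega+1$ by \eqref{4.11}. For
$0\le s'\le1/(12C_0)$ the mapping $v\to S_s(\phi+s'F[v])$ is a contraction
in the sup norm, and by \eqref{4.1} it preserves the closed set
$\|v\|_\omega\le12\|\phi\|_\omega+3$. Its fixed point is $S_{s+s'}\phi$.
Thus $S_{s+s'}$ preserves finiteness too, and we reach $s=\tau$ in
finitely many steps.

Now split $[0,T]$ into at most $1+8N_1\Lambda T$ intervals to which
\eqref{4.11} applies. Since $\|g\|_\omega\le2K$, we get
\begin{equation}\label{4.12}
\sup_t\|u(t)\|_\omega\le2K\,7^{1+8N_1\Lambda T},
\end{equation}
which proves (i).

(ii) Use \eqref{4.10} with $t_0=0$, $t_1=T$, $Q=2$,
$r/2\le\varepsilon<r$, and $M$ equal to the right-hand side of
\eqref{4.12}. This estimates $\tilde u-u$ from above. Then interchange
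the two problems.

(iii) With the same $\varepsilon$ and $M$, inequality \eqref{4.9} holds
with $F$ in place of $\tilde F$. By \eqref{2.5} and \eqref{4.6} we have
$|\tilde F[w]-F[w]|\le N(d)KM\omega(\varepsilon)$. Hence \eqref{4.9} and
\eqref{4.10} hold for the present $\tilde F$ and $\tilde u$, and we
finish as in (ii). The theorem is proved.

\section{Proof of Theorem \protect\ref{thm2}}\label{sec5}

The notation of this section is independent of that in Sections
\ref{sec3} and \ref{sec4}. We write $\Delta_h=\Delta_{h,1}$, and $N$
stands for absolute constants. Let $\xi(\theta)$ be the difference of two
independent Poisson variables with mean $\theta$. For bounded $\Psi$
\begin{equation}\label{5.1}
\frac d{d\theta}E\Psi(x+h\xi(\theta))=h^2E\Delta_h\Psi(x+h\xi(\theta)).
\end{equation}
By $\xi_1,\xi_2,...$ we denote independent copies of $\xi$.

The following lemma says that a single Lipschitz function can respond to
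all scales at once. Its proof uses the Hellinger integral, as in
Kakutani's theorem \cite{Ka}.

\begin{lemma}\label{lem6}
There are absolute constants $c\in(0,1)$ and $B=2^b$, with an integer
$b\ge2$, such that the following holds. Let $n\ge1$, $m_1,...,m_n\ge0$,
$h_j=B^{-j}$, and $X=\sum_{j=1}^nh_j\xi_j(1)$. Then there is a
$1$-periodic function $\phi:\bR\to[0,1]$ with Lipschitz constant at most
one, which is constant on the closed $h_n/4$-neighborhood of each point
of $h_n\bZ$, such that
$$
\sum_{j=1}^nm_jh_jE\Delta_{h_j}\phi(X)\ge c\sum_{j=1}^nm_j.
$$
\end{lemma}

Proof. Let $V$ be uniform on $[0,1]$ and independent of the $\xi_j$. Let
$P_j^\pm$ be the density of $X\pm h_jV$ on $\bR/\bZ$, and set
$\Phi_j=P_j^+-P_j^-$, $P_j=(P_j^++P_j^-)/2$. For Lipschitz $1$-periodic
$\phi$
\begin{equation}\label{5.2}
h_jE\Delta_{h_j}\phi(X)=\int_0^1\phi'\Phi_j\,dx.
\end{equation}
Take $\phi(x)=(h_j/\pi)\cos(\pi x/h_j)$ here. Since
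$E\cos(a\xi(1))=e^{-2(1-\cos a)}$ and $B\ge4$ is even, we get
$$
\|\Phi_j\|_{L_1}\ge\frac4\pi\exp\Big(-4-\pi^2\sum_{l\ge1}B^{-2l}\Big)
\ge e^{-5}.
$$

Next we show that the densities $P_j$ hardly overlap. Let $i<j$. The
integral of the minimum of two densities does not decrease when both
measures are pushed forward by the same mapping. The mapping $x\to B^ix$
of $\bR/\bZ$ takes $P_i$ to the uniform density. It takes $P_j$ to the
periodization of the density $P$ on $\bR$ of
$$
\sum_{l=i+1}^jB^{i-l}\xi_l(1)+B^{i-j}Y,\qquad
Y=V'+\sum_{l=j+1}^nB^{j-l}\xi_l(1),
$$
where $V'$ is uniform on $[-1,1]$. Hence
$\int P_i\wedge P_j\,dx\le\int_\bR\sqrt P\,dx$. Since $EY^2\le1$, the
Cauchy--Schwarz inequality with weight $1+x^2$ shows that the square root
of the density of $Y$ has integral at most $\sqrt{2\pi}<3$. We condition
on $\xi_{i+1},...,\xi_j$ and use the subadditivity of the square root to
obtain
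$$
\int_0^1P_i\wedge P_j\,dx\le3\vartheta^{j-i},\qquad
\vartheta:=B^{-1/2}\sum_{l\in\bZ}{\rm Prob}(\xi(1)=l)^{1/2}.
$$

For real numbers $x_j$ one has
$|\sum x_j|\ge\sum|x_j|-2\sum_{i<j}|x_i|\wedge|x_j|$, as is seen by
singling out the largest $|x_j|$. Since $|\Phi_j|\le2P_j$, the function
$\Phi=\sum_jm_j\Phi_j$ satisfies
$$
\|\Phi\|_{L_1}\ge e^{-5}\sum_jm_j-12\sum_{i<j}(m_i+m_j)\vartheta^{j-i}
\ge e^{-6}\sum_jm_j,
$$
provided that $B$ is large enough. We fix such a $B$.

Let $\phi_1$ be the periodic function with minimum zero for which
$2\phi_1'$ equals ${\rm sign}\,\Phi$ minus its mean value. Then
$|\phi_1'|\le1$ and, as $\Phi$ has mean zero,
$\int_0^1\phi_1'\Phi\,dx=\|\Phi\|_{L_1}/2$. The left-hand side of
\eqref{5.2} depends only on the values of $\phi$ on $h_n\bZ$. Therefore
we can take $\phi$ equal to $\phi_1(x_0)/2$ on the $h_n/4$-neighborhood of
each $x_0\in h_n\bZ$ and affine in the gaps. The lemma is proved, with
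$c=e^{-6}/4$.

{\bf Proof of assertion (ii)}. Choose a residue class
$j_l=j_1+b(l-1)$, $l=1,...,n'$, in $\{1,...,n\}$, with $j_1\le b$, that
carries at least the fraction $1/b$ of $m_1+...+m_n$. Put
$\varrho=2^{1-j_1}B$ and $h_l=\varrho B^{-l}$, so that $j(h_l)=j_l$. Take
$\phi$ from Lemma \ref{lem6} for the numbers $m_{j_l}$ and set
$$
g(x)=B^{-1}\varrho\,\phi(x/\varrho),\qquad
\sigma_l(x)=h_l+m_{j_l}\,{\rm dist}(x,h_{n'}\bZ).
$$
The equation splits into equations on the sets $x+h_{n'}\bZ$, and on each
of them its coefficients are constant. By \eqref{5.1} and the flatness of
$g$ near $h_{n'}\bZ$, for $0\le x\le h_{n'}/4$ we have
$$
u(0,x)=Eg\Big(\sum_lh_l\xi_l\big((1+m_{j_l}x/h_l)^2\big)\Big).
$$
By \eqref{5.1} and the lemma, the right derivative of this function at
zero is at least $(2c/B)\sum_lm_{j_l}$. This proves (ii).

{\bf Proof of assertion (i)}. We connect in series $p$ copies of the
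above construction, each using $n$ scales and lasting a time $1/p$.
Here $n$ is large and $p=\lfloor c^2n/4\rfloor$. Set
$$
\varrho_s=B^{-2n(p-s+1)}\quad(0\le s\le p),\qquad
h_{sj}=\varrho_sB^{-j}\quad(1\le s\le p,\ 1\le j\le n).
$$
Given a small $r$, let $n$ be the largest integer for which
$\varrho_0\ge2r$. Then $n\to\infty$ as $r\downarrow0$ and
\begin{equation}\label{5.3}
np\le\ln(1/r)\le Nn^2.
\end{equation}
Take $\phi$ from Lemma \ref{lem6} with $m_1=...=m_n=1$. Put
$\phi_0(x)={\rm dist}(x,\varrho_0\bZ)$ and
$\phi_s(x)=\varrho_s\phi(x/\varrho_s)$ for $s\ge1$, so that
$0\le\phi_s\le\varrho_s$. Our equation has the $np$ steps $h_{sj}$, the
terminal value $g=\phi_p$, and the coefficients
$$
\sigma_{sj}(t,x)=\sqrt p\,h_{sj}+n^{-1/2}\phi_{s-1}(x)\quad\text{for}
\quad(s-1)/p\le t<s/p,
$$
with $\sigma_{sj}=0$ at other times. Assumption \ref{as} holds with $K=1$,
and $\sum\sigma_{sj}^2\le1$ for large $n$.

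For $0\le y\le\varrho_{s-1}$ introduce
$$
\theta_{sj}(y)=\Big(1+\frac y{\sqrt{np}\,h_{sj}}\Big)^2,\qquad
X_s(y)=\sum_{j=1}^nh_{sj}\xi_j(\theta_{sj}(y)).
$$
Each $h_{sj}$ is a multiple of the period $\varrho_{s-1}$ of
$\phi_{s-1}$. Therefore, as before,
\begin{equation}\label{5.4}
u((s-1)/p,x)=Eu\big(s/p,\,x+X_s(\phi_{s-1}(x))\big).
\end{equation}
We first study the simplified recursion
$$
G_p(y)=y,\qquad G_{s-1}(y)=EG_s\big(\phi_s(X_s(y))\big),\quad
0\le y\le\varrho_{s-1}.
$$
We claim that, for large $n$, the numbers $A_s=G_s'(0)$ satisfy
\begin{equation}\label{5.5}
A_s\ge2^{p-s},\qquad|G_s'-A_s|\le cA_s/4\quad\text{on}\quad[0,\varrho_s].
\end{equation}

This is obvious for $s=p$. Assume it for some $s\ge1$ and put
$\Psi=G_s\circ\phi_s$. Then $\Psi-A_s\phi_s$ has Lipschitz constant at
most $cA_s/4$. By \eqref{5.1}
$$
G'_{s-1}(y)=\frac2{\sqrt{np}}\sum_{j=1}^n\theta_{sj}^{1/2}(y)\,
h_{sj}E\Delta_{h_{sj}}\Psi(X_s(y)).
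$$
For any function $\Psi$ the quantity $|h\Delta_h\Psi|$ is at most twice
its Lipschitz constant. Hence Lemma \ref{lem6} yields
$$
A_{s-1}\ge\frac{2A_s}{\sqrt{np}}\,(cn-cn/2)=cA_s\sqrt{n/p}\ge2A_s.
$$
Since $y/h_{sj}\le B^{j-2n}$, we have
$0\le\theta^{1/2}_{sj}(y)-1\le B^{-n}$. Also $X_s(y)$ and $X_s(0)$ can be
coupled so that they differ with probability at most
$2\sum_j(\theta_{sj}(y)-1)\le12B^{-n}$. It follows that
$$
|G'_{s-1}(y)-A_{s-1}|\le NB^{-n}A_s\sqrt{n/p}\le NB^{-n}A_{s-1}.
$$
For large $n$ this proves \eqref{5.5}. In particular,
\begin{equation}\label{5.6}
G_0(r)-G_0(0)\ge2^{p-1}r.
\end{equation}

It remains to compare $G_0$ with $u$. Let $x_0\in\{0,r\}$, so that
$\phi_0(x_0)=x_0$. By \eqref{5.4} we have $u(0,x_0)=E\phi_p(x_p)$ for the
Markov chain
$$
x_s=x_{s-1}+X_s(y_{s-1}),\qquad y_s=\phi_s(x_s),
$$
with new Poisson variables at each step. Likewise $G_0(x_0)=Ey'_p$, where
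$y'_0=x_0$ and $y'_s=\phi_s(X_s(y'_{s-1}))$. Use the same Poisson
variables for both chains as long as $y_s=y_s'$.

Given the past, the sum of the $2n$ Poisson variables entering $X_s$ is a
Poisson variable with mean at most $4n$. By the exponential Chebyshev
inequality it exceeds $B^n/8$ with probability at most
$\exp(7n-B^n/8)$. If this happens at no step, then by induction
$|x_{s-1}|\le B^n\varrho_{s-1}/4=h_{sn}/4$ for all $s$. Since
$X_s\in h_{sn}\bZ$, the flatness of $\phi_s$ then gives $y_s=y_s'$ for
all $s$. Thus, by \eqref{5.3},
$$
|u(0,x_0)-G_0(x_0)|\le p\exp(7n-B^n/8)\le r
$$
for small $r$. Together with \eqref{5.6} this shows that
$u(0,r)-u(0,0)\ge2^{p-2}r$. By \eqref{5.3} we have
$2^{p-2}\ge\exp(c_0\sqrt{\ln(1/r)})$ with an absolute $c_0>0$. The last
statement of (i) follows by taking $r=e^{-J}$. The theorem is proved.

\section{Proof of Theorem \protect\ref{thm4}}\label{sec6}

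Let $0\le h'<h$. The steps $h_k\vee h$ and $h_k\vee h'$ differ only if
both are at most $h$. By Taylor's formula the corresponding operators
satisfy \eqref{2.5} with $r=h^{1/2}$. For $h'>0$ we apply Theorem
\ref{thm3}~(iii) with the constant sequence $\gamma_j$ used for Theorem
\ref{thm1}~(i) and get
$$
|u_h-u_{h'}|\le Nh^{1/2}\exp\big(N\sqrt{\ln(1/h)}\big).
$$
If $S<\infty$, both equations satisfy \eqref{2.2} after $m_{j(h)}$ and
$m_{j(h')}$ are replaced by $\sqrt K$. This increases $S$ by at most
$2\sqrt K$. The sequence $\gamma_j$ used for Theorem \ref{thm1}~(iii) then
gives $|u_h-u_{h'}|\le Ne^{NS}h^{1/2}$. Hence $u_h$ converges uniformly
with the asserted rates, and the estimates of Theorem \ref{thm1} pass to
the limit.

Now let the data be uniformly continuous in $t$. In the definition of
viscosity solutions we use global extrema and bounded test functions
$\phi$ whose derivatives $\partial_t\phi$ and $D^m\phi$, $m\le4$, are
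bounded and continuous. The functions $u_h$ are continuously
differentiable in $t$. Their equations are monotone and consistent with
\eqref{2.1}. Therefore their uniform limit is a viscosity solution, by
the usual argument of \cite{BS}.

Finally, let $w_h=\cR u_h$ with $h^{1/2}/2\le\varepsilon<h^{1/2}$. As in
the proof of Theorem \ref{thm3}~(iii), now with $h'=0$, there are numbers
$\varrho_h\to0$ such that $|w_h-u|\le\varrho_h$ and
$\partial_tw_h+F[w_h]\le\varrho_h$. Thus $w_h+\varrho_h(1+T-t)$ is a
classical supersolution of \eqref{2.1} and an admissible test function.
Hence it dominates every bounded upper semicontinuous subsolution with
terminal values at most $g$. We let $h\downarrow0$, and the theorem is
proved.

\section{Comments on difference-quadrature schemes}\label{sec7}

Here is an example in which the size of the stencil tends to infinity.
Let $s\in(0,2)$ and
$$
L^\alpha\phi(x)=\int_{|z|\le1/2}\sigma^\alpha(t,x,z)^2
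[\phi(x+z)-2\phi(x)+\phi(x-z)]\,\frac{dz}{|z|^{d+s}},
$$
where $\sigma^\alpha\ge0$ is bounded and Lipschitz continuous in $x$,
uniformly in the other variables. No lower bound for $\sigma^\alpha$ is
assumed. This is the setting of Theorem \ref{thm4} with $k=z$, $h_k=|z|$,
$\ell_k=z/|z|$, and $\pi(dz)=|z|^{2-d-s}dz$. Condition \eqref{2.2} holds
with $m_j=N2^{-j(1-s/2)}$, so that the function $u$ from that theorem is
Lipschitz continuous in $x$. In this section $N$ may depend on $s$ and on
the bounds for the data, but not on $h$.

For $h\le1/(2\sqrt d)$ let $\chi_y$, $y\in h\bZ^d$, be the basis functions
of multilinear interpolation. Define
$$
L^\alpha_h\phi(x)=\sum_{y\in h\bZ^d\setminus\{0\}}
W^\alpha_y(t,x)[\phi(x+y)-2\phi(x)+\phi(x-y)],
$$
$$
W^\alpha_y(t,x)=\int_{h<|z|\le1/2}\sigma^\alpha(t,x,z)^2\chi_y(z)\,
\frac{dz}{|z|^{d+s}},
$$
and let $v_h$ solve \eqref{2.1} with $\tau=0$ and these operators. The
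stencil has about $h^{-d}$ vectors. By Minkowski's inequality
$|y|(W_y^\alpha)^{1/2}$ is Lipschitz continuous in $x$ with a constant
$\kappa_y$ such that
$$
\kappa_y^2\le N|y|^2\int_{h<|z|\le1/2}\chi_y(z)|z|^{-d-s}\,dz.
$$
Where the integrand is not zero, $|z|$ and $|y|$ are comparable. Hence
\eqref{2.2} holds again with $m_j=N2^{-j(1-s/2)}$, and the Lipschitz
constants of $v_h$ are bounded independently of $h$.

Dropping the jumps with $|z|\le h$ and interpolating the others each
produce an error of at most $Nh^{2-s}\sup|D^2\phi|$. Thus, with a larger
$K$, Theorem \ref{thm3}~(iii) applies with $r=h^{1-s/2}$ to $v_h$ and the
functions $u_{h'}$ of Theorem \ref{thm4}, for small $h'$. Letting
$h'\downarrow0$ we obtain
$$
|v_h-u|\le Nh^{1-s/2}.
$$

\end{document}
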